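# Non-Convergence of Parallel Recall in Dense Associative Memory in the Large-System Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense associative memory of order $n$ stores a number of random patterns proportional to $N^{n-1}$ in $N$ units. Mimura et al. described its parallel dynamics in the large-system limit by an effective single-unit process, and found numerically that successful recall settles in a few tens of steps. Their observation concerns the overlap with the pattern. We show that it cannot be strengthened to convergence of the state. For every $n\ge3$, every loading rate $\alpha'>0$ and every random cue with nonnegative overlap, the limiting fraction of units that flip at step $t$ is at least $c_ne^{-1/\alpha'}/t$. The effective process converges neither to a fixed point nor to a cycle of odd period. The exponent in $\alpha'$ is optimal: at small loading, from a cue with fixed positive overlap, all states after about $\log_2(1/\alpha')$ steps lie within distance $O(e^{-1/\alpha'})$ of one another. We also prove that the effective process describes the network over any fixed time horizon. Throughout, $N\to\infty$ is taken before $t\to\infty$.

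## 1 Introduction

### 1.1 Background

Dense associative memory (Krotov & Hopfield, 2016) replaces the quadratic energy of the Hopfield model by a polynomial of degree $n$. Like the many-body models of Gardner (1987) and Abbott & Arian (1987), it can hold on the order of $N^{n-1}$ patterns if a small fraction of errors is tolerated.

Mimura et al. (2025) studied its parallel updates by generating functional analysis. They obtained an effective process for one unit, driven by colored Gaussian noise and a retarded self-interaction, and used it to estimate convergence times and attraction basins. In their numerical solutions the overlap becomes flat quickly when recall succeeds.

A flat overlap does not mean that the network has stopped. One would like to know how many steps are needed before the state is determined up to a fraction $\varepsilon$ of its units. Geometric convergence would give $O(\log(1/\varepsilon))$ steps. We show that in the large-system limit the answer is at least of order $1/\varepsilon$, and is infinite for small $\varepsilon$. This holds at every positive loading rate, however far below capacity.

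### 1.2 Contributions

The results concern parallel updates, $n\ge3$, random patterns and a random cue with nonnegative overlap.

- **A lower bound at every time.** In the effective process, a unit flips at step $t$ with probability at least $c_ne^{-1/\alpha'}/t$. No stationarity assumption is used.
- **Absence of convergence.** The effective process has no limit. If it approaches a cycle, then the period is even and the flip probability stays bounded away from zero.
- **The optimal precision at small loading.** For a fixed positive initial overlap and small $\alpha'$, precision $O(e^{-1/\alpha'})$ is reached in $\log_2(1/\alpha')+3$ steps. Precision $e^{-(1+\gamma)/\alpha'}$ needs at least $c_ne^{\gamma/\alpha'}$ steps.
- **Transfer to the network.** We prove the large-system limit at fixed times, so the bounds apply to the network itself in that limit.

### 1.3 Related Works

Clark (2025) also derived dynamical mean-field equations for dense memories. Sumikawa & Kabashima (2026) found slow relaxation near the retrieval boundary numerically. On the rigorous side, Newman (1988) established energy barriers around the patterns, and Komlós & Paturi (1988) bounded the residual error and convergence time for $n=2$. Gaikwad (2026) gives geometric convergence of asynchronous updates, assuming that the signal exceeds the interference at every unit. That assumption fails at a fixed positive loading rate. We know of no earlier lower bound on the activity at all times for $n\ge3$.

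For symmetric pairwise couplings, parallel dynamics ends in a fixed point or a two-cycle (Goles & Olivos, 1980). The coupling of a spin to its own value two steps earlier, and the prevalence of two-cycles, are known in zero-field spin glasses (Gardner et al., 1987; Bastolla & Parisi, 1998). There, symmetry makes consecutive states uncorrelated. During recall, both are pulled toward the same pattern, and no symmetry keeps them apart.

We use the fact that a sign function turns a small distance between inputs into its square root. Derrida et al. (1987) used this in a diluted asymmetric network, where there is no self-interaction and distances obey a scalar recursion. The difficulty here is that the self-interaction averages over the whole past.

## 2 Preliminaries

### 2.1 Notations

We put $d=n-1\ge2$. Time is a superscript on random variables and a subscript on deterministic quantities. Vectors in $\mathbb R^N$ are boldface. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\|X\|=(\mathbb EX^2)^{1/2}$. The symbols $\circ$ and $\succeq$ denote the entrywise product and the positive semidefinite order. Positive constants $c$ and $K$ may change from line to line. They depend only on $n$ unless stated otherwise.

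### 2.2 Dense Associative Memory

The patterns $\boldsymbol\xi^1,\dots,\boldsymbol\xi^M$ are independent and uniform on $\{\pm1\}^N$, with $M=\lfloor\alpha N^d\rfloor$. We use the update rule analyzed by Mimura et al. (2025):
$$
h_i^{t+1}=\operatorname{sgn}\Bigg[\sum_{\mu=1}^M\xi_i^\mu\Big(\frac1N\sum_{j\ne i}\xi_j^\mu h_j^t\Big)^{d}\Bigg],\qquad \operatorname{sgn}(0)=1. \tag{1}
$$
The cue is $h_i^0=\xi_i^1\eta_i$. Here the $\eta_i$ are i.i.d. signs with mean $m_0\in[0,1]$, independent of the patterns. The loading rate is $\alpha'=(2n-3)!!\,\alpha$, and we write
$$
s=1/\sqrt{\alpha'},\qquad \omega=e^{-s^2/2},\qquad\text{so that}\quad\omega^2=e^{-1/\alpha'}.
$$

### 2.3 The Effective Process

Let $\nu(q)=\sum_{k=0}^d\nu_kq^k$, where
$$
\nu_k=\frac{k!}{(2d-1)!!}\binom dk^2\big((d-k-1)!!\big)^2\quad\text{if $d-k$ is even},
$$
and $\nu_k=0$ otherwise. Then $\nu(1)=1$ and $\nu'(1)\le d$.

**Definition 1.** The effective process starts from a sign $h^0$ with mean $m_0$ and evolves by
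$$
h^{t+1}=\operatorname{sgn}(u^t),\qquad u^t=b_t+v^t+Y^t,\qquad Y^t=\sum_{r<t}\Gamma_{tr}h^r. \tag{2}
$$
The noise $v$ is centered Gaussian, independent of $h^0$, with covariance $R$. The coefficients are
$$
m_t=\mathbb Eh^t,\quad C_{tr}=\mathbb E[h^th^r],\quad b_t=sm_t^d,\quad R_{tr}=\nu(C_{tr}),\quad \Gamma_{tr}=\nu'(C_{tr})G_{tr}.
$$
With $\Gamma$ held fixed, (2) defines functions $H_t$ such that $h^t=H_t(h^0,b+v)$. The response is $G_{tr}=\partial_{\theta_r}\mathbb EH_t(h^0,b+v+\theta)\big|_{\theta=0}$.

This is the process in Proposition 1 of Mimura et al. (2025), with the pattern bit set to $+1$ and the field divided by $n\sqrt{\alpha'}$. They derived it by a saddle-point calculation. We prove the limit in Appendix E.

**Proposition 1.** For $n\ge3$ and fixed $t,r$, as $N\to\infty$,
$$
\tfrac1N\,\boldsymbol\xi^1\cdot\boldsymbol h^t\to m_t,\qquad \tfrac1N\,\boldsymbol h^t\cdot\boldsymbol h^r\to C_{tr}\qquad\text{in probability.}
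$$

The limiting normalized Hamming distance between two states is therefore
$$
\delta(t,r)=\mathbb P(h^t\ne h^r)=\tfrac14\|h^t-h^r\|^2 .
$$
We define the *convergence time* at precision $\varepsilon$ by
$$
\tau(\varepsilon)=\inf\{t\ge1:\Delta_t\le\varepsilon\},\qquad \Delta_t=\sup_{r,r'\ge t}\delta(r,r').
$$

### 2.4 Gaussian Inequalities

We use four classical facts. Monotonicity is always coordinatewise.

**(G1)** If a Gaussian vector has nonnegative covariances, then any two bounded nondecreasing functions of it have nonnegative covariance (Pitt, 1982).

**(G2)** Let $(X,Y)$ and $(X',Y')$ be centered Gaussian, with all four vectors having the same nonsingular law. Suppose $\mathbb EX_iY_j\le\mathbb EX_i'Y_j'$ for all $i,j$. Then $\mathbb E[g(X)g(Y)]\le\mathbb E[g(X')g(Y')]$ for bounded nondecreasing $g$. This is the comparison of Slepian (1962): for smooth $g$, the derivative with respect to $\mathbb EX_iY_j$ is $\mathbb E[\partial_ig(X)\partial_jg(Y)]\ge0$, and mollification gives the general case.

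**(G3)** If a set has standard Gaussian measure $\Phi(y)$, then its $\varepsilon$-neighborhood has measure at least $\Phi(y+\varepsilon)$ (Borell, 1975).

**(G4)** Let $X,X'$ be standard Gaussian vectors with correlation $\rho\in[0,1]$, and let $A$ have measure $\Phi(y)$. The probability that exactly one of $X,X'$ lies in $A$ is at least
$$
\frac1\pi\int_0^{\arccos\rho}\exp\Big(-\frac{y^2}{1+\cos a}\Big)\,da, \tag{3}
$$
with equality for half-spaces (Borell, 1985).

## 3 Analysis

We first show that the even and odd states are driven by separate parts of the noise. We then measure how far apart these two parts are.

### 3.1 Parity and Monotonicity

**Lemma 1.** The effective process is well defined, and every finite section of $R$ is positive definite. All of $m_t$, $C_{tr}$, $G_{tr}$ and $\Gamma_{tr}$ are nonnegative. The function $H_t$ is nondecreasing in every argument, and it depends on $b_r+v^r$ only if $t-r$ is positive and odd.

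The next lemma gives two bounds that are uniform in time. The error rate never becomes too small, and a separation between states passes to the noise they generate.

**Lemma 2.**

(a) For $t\ge1$, we have $\mathbb P(h^t=-1\mid h^0=1)=\Phi(-y_t)$ with $y_t\ge0$ and $y_t^2\le s^2+K$.

(b) There are numbers $w_t\ge0$, with $w_t\ge c_2=c_2(n)>0$ for $t\ge1$, such that for all finitely supported real sequences $(a_t)$,
$$
\Big\|\sum_ta_tv^t\Big\|\ge\Big\|\sum_ta_tw_th^t\Big\|.
$$

Both lemmas are proved in Appendix A.

### 3.2 The Margin between Even and Odd Times

Distances between individual noise variables are not enough, because the self-interaction can average many of them. We therefore track all averages at once.

**Definition 2.** The margin at time $t$ is
$$
\kappa_t=\min\Big\{\Big\|\sum_{r=0}^t(-1)^r\lambda_rv^r\Big\|:\ \lambda_r\ge0,\ \sum_r\lambda_r=1\Big\}.
$$
For a function $g(h^0,v)$ and $\beta\in(0,1]$, its noise sensitivity is
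$$
\mathcal E_\beta(g)=\tfrac12\,\mathbb E\Big[\big(g(h^0,v)-g(h^0,\rho v+\sqrt{1-\rho^2}\,v')\big)^2\Big],\qquad\rho=1-\beta^2,
$$
where $v'$ is an independent copy of $v$.

A positive margin provides a Gaussian direction that raises all even noises and lowers all odd ones. Along this direction, the terms of an alternating sum of states cannot cancel.

**Lemma 3.** Let $0<\kappa\le\kappa_{t-1}$. Let each $g_\ell$, $\ell\ge1$, be a nonnegative combination of states among $h^1,\dots,h^t$ whose times have one parity. Put $\sigma_\ell=1$ for even times and $\sigma_\ell=-1$ for odd times. Then, for any function $g_0$ of $h^0$,
$$
\Big\|g_0+\sum_{\ell\ge1}\sigma_\ell g_\ell\Big\|^2\ge\sum_{\ell\ge1}\mathcal E_\kappa(g_\ell).
$$

The sensitivity of one state is at least linear in $\kappa$. An average of nearby states retains part of this gain. Below, the diameter of a set of times is measured with $\delta$.

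**Lemma 4.** There is $c_1=c_1(n)>0$ with the following properties.

(a) For $t\ge1$ and $0<\beta\le\omega$, we have $\mathcal E_\beta(h^t)\ge c_1\omega\beta$.

(b) Let $g$ be a convex combination of states whose times are positive and form a set of diameter at most $\varepsilon$. If $\kappa>0$ and $\beta:=\kappa+16\varepsilon/(c_1\omega)\le\omega$, then
$$
\mathcal E_\kappa(g)\ge\frac{c_1\omega\kappa^2}{4\beta}.
$$

Both lemmas are proved in Appendix B.

## 4 Main Results

Lemmas 2–4 combine into an induction. A margin in the noise separates the states, and separated states restore the margin. The outcome is a covering inequality.

**Theorem 1.** For each $n\ge3$ there is $c>0$ such that the following holds for all $\alpha'>0$, $m_0\in[0,1]$ and $T\ge2$. Suppose that $\{1,\dots,T\}$ is covered by $L$ sets whose diameters sum to at most $ce^{-1/\alpha'}$. Then
$$
\delta(t,t')\ge\frac{c\,e^{-1/\alpha'}}{L}\qquad\text{for all }t,t'\in\{1,\dots,T\}\text{ of opposite parity.}
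$$

The bound does not involve $T$. Thus a trajectory that is eventually confined to a small region must keep oscillating inside it.

**Corollary 1.** Let $n\ge3$, $\alpha'>0$ and $m_0\in[0,1]$. There is $c_n>0$, depending only on $n$, such that:

(a) For all $t\ge1$, we have $\delta(t,t+1)\ge c_ne^{-1/\alpha'}/t$. Hence $\tau(\varepsilon)\ge c_ne^{-1/\alpha'}/\varepsilon$.

(b) There is $\varepsilon_0=\varepsilon_0(n,\alpha',m_0)>0$ with $\tau(\varepsilon_0)=\infty$. In particular, $h^t$ does not converge in probability.

(c) Suppose that for some period $P$, each sequence $(h^{j+kP})_{k\ge0}$ converges in probability. Then $P$ is even and $\inf_{t\ge1}\delta(t,t+1)>0$.

(d) For each fixed $t\ge1$, with probability tending to one as $N\to\infty$, the states $\boldsymbol h^t$ and $\boldsymbol h^{t+1}$ of the network (1) differ in at least $c_ne^{-1/\alpha'}N/(2t)$ units.

The proofs are in Appendix C. The next theorem shows that the exponent in $e^{-1/\alpha'}$ cannot be improved.

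**Theorem 2.** Fix $n\ge3$ and $m_0\in(0,1]$. There are $K,\alpha_0'>0$, depending on $n$ and $m_0$, such that for $\alpha'\le\alpha_0'$,
$$
\Phi(-s-1/s)\le\frac{1-m_t}{2}\le\Phi(-s+1/s)\qquad\text{for all }t\ge2,
$$
$$
\Delta_t\le Ke^{-1/\alpha'}\qquad\text{for all }t\ge2+\log_2(1/\alpha').
$$

The proof is in Appendix D.

## 5 Discussion

### 5.1 Convergence Time and Stationary States

In the setting of Theorem 2, recall succeeds and the error rate stays of order $\sqrt{\alpha'}\,e^{-1/(2\alpha')}$. The convergence time changes abruptly near the square of this rate. For every $\gamma>0$,
$$
\tau\big(Ke^{-1/\alpha'}\big)\le\log_2(1/\alpha')+3,\qquad \tau\big(e^{-(1+\gamma)/\alpha'}\big)\ge c_ne^{\gamma/\alpha'}.
$$
The effect is easy to miss in simulations. For $N=512$ and $\alpha'=0.1$, values used by Mimura et al. (2025), the scale $Ne^{-1/\alpha'}$ is about $0.02$ units.

Corollary 1(c) gives a constant flip rate when the process approaches a cycle. A constant rate also holds whenever the one-step response does not die out, as in a stationary state with $G_{t+1,t}$ tending to a positive limit.

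**Proposition 2.** If $\liminf_tG_{t+1,t}=g>0$, then $\liminf_t\delta(t,t+1)\ge cg^4$.

The proof is in Appendix D.

### 5.2 Connection to Related Analyses

The effective process of the Gardner–Abbott model has the form (2) with $\nu(q)=q^d$, after rescaling the loading rate (Sumikawa & Kabashima, 2026). Only the proof of Lemma 2(b) uses the lower-order coefficients of $\nu$. For $\nu(q)=q^d$, the relation $C\succeq mm^\top$ gives that lemma with $w_t=m_t^{d-1}$.

Theorem 1 and Corollary 1(a)–(c) therefore hold for that process whenever $\inf_{t\ge1}m_t>0$, with constants that also depend on this infimum. So the absence of convergence during successful recall does not come from the diagonal interactions.

For the Hopfield model, $n=2$, the self-interaction kernel is $\alpha G(1-G)^{-1}$ (Coolen, 2000). Its $G^2$ term couples the two parities, so our argument does not apply.

## 6 Conclusion

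In the large-system limit, parallel recall in dense associative memory does not converge to a state at any positive loading rate. Even and odd times respond to separate parts of the noise, and the sign function amplifies their difference enough to prevent them from converging to a common limit. At small loading, the best precision attainable in time $e^{o(1/\alpha')}$ is $e^{-(1+o(1))/\alpha'}$.

We have not proved that the flip rate is always bounded away from zero. Corollary 1(c) and Proposition 2 give this only under their additional hypotheses. Our results do not exclude convergence of the overlap or convergence to a two-cycle, and they give no explicit range of times growing with $N$.

# Appendices

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We use induction. The claims at time $0$ and the claim about $H_1$ are immediate. Assume the claims about the coefficients up to time $t-1$, and those about $H_0,\dots,H_t$.

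Given $h^0,v^0,\dots,v^{t-2}$, the states $h^0,\dots,h^{t-1}$ are determined, whereas $h^t$ takes both values with positive probability. Hence $C$ is positive definite up to time $t$. By the Schur product theorem, so is $R\succeq\nu_dC^{\circ d}$.

The response $G_{tr}$ exists because $(v^0,\dots,v^{t-1})$ has a Gaussian density. By the properties of $H_t$, it is nonnegative and vanishes unless $t-r$ is odd.

Outside finitely many hyperplanes, $H_t(-\eta,-\theta)=-H_t(\eta,\theta)$. Together with monotonicity, this gives $\mathbb EH_t(1,v)=-\mathbb EH_t(-1,v)\ge0$. Since $b_r\ge0$ for $r<t$, we obtain $m_t\ge m_0\,\mathbb EH_t(1,v)\ge0$.

Applying (G1) given $h^0$, and then monotonicity in $h^0$, gives
$$
C_{tr}\ge m_tm_r\ge0. \tag{4}
$$
Thus $\Gamma_{tr}\ge0$, and $\Gamma_{tr}=0$ unless $r$ has the parity of $t+1$. The claims about $H_{t+1}$ now follow from (2). ∎

Define $x_t\ge0$ by $\mathbb P(h^t=-1)=\Phi(-x_t)$, and put $\chi_t=\sum_rG_{tr}$. For $\zeta$ in the linear span of the noise,
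$$
\mathbb E[h^t\zeta]=\sum_{r<t}G_{tr}\,\mathbb E[v^r\zeta],\qquad|\mathbb E[h^t\zeta]|\le2\phi(x_t)\|\zeta\|. \tag{5}
$$
The identity is Gaussian integration by parts. The inequality holds because, among events of a given probability, a tail of $\zeta$ maximizes the integral of $\zeta$.

**Proof of Lemma 2(a).** Put $p_t=\mathbb P(h^t=-1\mid h^0=1)$. Monotonicity and $m_t\ge0$ give $p_t\le1/2$, so $y_t\ge0$.

We first bound the self-interaction. Let $N_k$ be the norm of $\sum_rG_{tr}(h^r)^{\otimes k}$ in the $k$-th tensor power of $L^2$. With $\zeta=\sum_rG_{tr}v^r$, (5) gives $\|\zeta\|^2=\mathbb E[h^t\zeta]\le2\phi(x_t)\|\zeta\|$. Therefore
$$
\sum_k\nu_kN_k^2=\|\zeta\|^2\le4\phi(x_t)^2.
$$
Contracting with the unit vector $(h^t)^{\otimes(k-1)}$ shows that $\|\sum_rG_{tr}C_{tr}^{k-1}h^r\|\le N_k$. Hence
$$
\|Y^t\|\le\sum_kk\nu_kN_k\le2d\,\phi(x_t)\le d. \tag{6}
$$

Since $\mathbb P(h^0=1)\ge1/2$, Markov's inequality gives $\mathbb P(Y^t\le4d\phi(x_t)\mid h^0=1)\ge1/2$. This event is decreasing in $v$. So is the event $v^t<-b_t-4d\phi(x_t)$, and together they force $h^{t+1}=-1$. By (G1),
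$$
p_{t+1}\ge\tfrac12\,\Phi\big(-b_t-4d\,\phi(x_t)\big). \tag{7}
$$
This includes $t=0$, where $Y^0=0$ and we read $\phi(\infty)=0$.

Now $b_t\le sm_t=s-2s\Phi(-x_t)$, and $\phi(x)\le(1+x)\Phi(-x)$ for $x\ge0$. If $2d(1+x_t)\le s$, it follows that $b_t+4d\phi(x_t)\le s$. Otherwise,
$$
(1+s)\phi(x_t)\le\sup_{x\ge0}\,(1+2d(1+x))\phi(x)\le K.
$$
In both cases $p_{t+1}\ge\frac12\Phi(-s')$ with $s'=s+K/(1+s)$. The function $e^{y^2/2}\Phi(-y)$ is decreasing, so $y_{t+1}^2\le s'^2+2\log2\le s^2+K$. ∎

**Proof of Lemma 2(b).** If $d$ is odd, then $R\succeq\nu_1C$ with $\nu_1>0$, and we take $w_t=\sqrt{\nu_1}$.

Let $d$ be even, so that $\nu_0,\nu_2>0$. Put $z_t=\mathbb E[h^t(1+v^0)]/\sqrt2$. The variable $(1+v^0)/\sqrt2$ has norm one, so $C\succeq zz^\top$. Hence
$$
R\succeq\nu_2\,C\circ C\succeq\nu_2\,(zz^\top)\circ C.
$$
We take $w_t=\sqrt{\nu_2}\,z_t$. By (5), $\sqrt2\,z_t\ge m_t+\nu_0\chi_t\ge0$. It remains to bound $m_t$ or $\chi_t$ from below for $t\ge1$.

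If $b_{t-1}\ge2(1+d)$, then (6) and Markov's inequality give $\mathbb P(h^t=-1)\le1/4$. Thus $m_t\ge1/2$.

Otherwise, (7) gives $c\le p_t\le1/2$. Write $v$ as a linear image of a standard Gaussian vector. Each $v^r$ has variance one, so moving that vector by $\varepsilon$ changes each $v^r$ by at most $\varepsilon$. By monotonicity, the set $\{H_t(1,b+v+\varepsilon\mathbf 1)=1\}$ contains the $\varepsilon$-neighborhood of $\{H_t(1,b+v)=1\}$. Differentiating (G3) at $\varepsilon=0$ gives
$$
\chi_t\ge2\,\mathbb P(h^0=1)\,\phi(y_t)\ge c.\qquad∎
$$

## B Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let $\zeta$ be the point of least norm in the convex hull of $\{(-1)^rv^r:r<t\}$, and put $f=\zeta/\|\zeta\|$. Minimality gives $\mathbb E[\zeta\,(-1)^rv^r]\ge\|\zeta\|^2$. So $\gamma_r=\mathbb E[fv^r]$ satisfies
$$
(-1)^r\gamma_r\ge\kappa\qquad(r<t).
$$
Write $v^r=\bar v^r+\gamma_rf$, where $\bar v$ is independent of the standard normal variable $f$.

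Condition on $\mathcal F=\sigma(h^0,\bar v)$. By Lemma 1, even states are nonincreasing in $f$ and odd states are nondecreasing in $f$. Thus every $\sigma_\ell g_\ell$ is nonincreasing in $f$, and their conditional covariances are nonnegative. This gives
$$
\Big\|g_0+\sum_{\ell\ge1}\sigma_\ell g_\ell\Big\|^2\ge\sum_{\ell\ge1}\mathbb E\operatorname{Var}(g_\ell\mid\mathcal F).
$$

Let $\tilde v=\bar v+\gamma f'$, with $f'$ an independent copy of $f$. Then
$$
\mathbb E\operatorname{Var}(g_\ell\mid\mathcal F)=\mathbb Eg_\ell^2-\mathbb E\big[g_\ell(h^0,v)\,g_\ell(h^0,\tilde v)\big].
$$
The noise times on which $g_\ell$ depends all have one parity. For two such times,
$$
\mathbb E[v^r\tilde v^{r'}]=R_{rr'}-\gamma_r\gamma_{r'}\le R_{rr'}-\kappa^2\le(1-\kappa^2)R_{rr'},
$$
because $R_{rr'}\le1$. The right side is the cross-covariance in the definition of $\mathcal E_\kappa$. Applying (G2) to these coordinates, given $h^0$, yields $\mathbb E\operatorname{Var}(g_\ell\mid\mathcal F)\ge\mathcal E_\kappa(g_\ell)$. ∎

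**Proof of Lemma 4.** (a) For a sign-valued function, $\mathcal E_\beta$ is twice the probability that its two values differ. Restrict to $h^0=1$, which has probability at least $1/2$, and apply (G4).

We have $\arccos(1-\beta^2)\ge\sqrt2\beta$. On the range of integration, $(1+\cos a)^{-1}\le(2-\beta^2)^{-1}\le(1+\beta^2)/2$. Hence
$$
\mathcal E_\beta(h^t)\ge\frac{\sqrt2}{\pi}\,\beta\,e^{-y_t^2(1+\beta^2)/2}.
$$
By Lemma 2(a) and $\beta^2\le e^{-s^2}$, we have $y_t^2(1+\beta^2)\le s^2+K$. This proves (a).

(b) Let $g^{[k]}$ be the Hermite component of $g$ of degree $k$ in $v$. Then
$$
\mathcal E_\beta(g)=\sum_k\big(1-(1-\beta^2)^k\big)\|g^{[k]}\|^2 .
$$
So $\sqrt{\mathcal E_\beta}$ is a seminorm bounded by $\|\cdot\|$, and $\mathcal E_\beta(g)/\beta^2$ is nonincreasing in $\beta$.

If $h^t$ is one of the states in $g$, then $\|g-h^t\|\le2\sqrt\varepsilon\le\frac12\sqrt{c_1\omega\beta}$. By (a) and the triangle inequality, $\mathcal E_\beta(g)\ge c_1\omega\beta/4$. Since $\kappa\le\beta$, we have $\mathcal E_\kappa(g)\ge(\kappa/\beta)^2\mathcal E_\beta(g)$, which proves (b). ∎

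## C Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Put $K_1=2+32/c_1$. Choose $c_3\in(0,1/3]$ with
$$
K_1c_3\le\min\{1,\ c_1c_2^2/36\}.
$$
Assume that the diameters in the cover sum to at most $c_3\omega^2$. Make the sets disjoint and split each by parity. This gives at most $2L$ classes $B_\ell$, with diameters $\varepsilon_\ell$ summing to at most $2c_3\omega^2$. Put
$$
\kappa=\frac{c_3\omega}{L},\qquad\beta_\ell=\kappa+\frac{16\varepsilon_\ell}{c_1\omega}.
$$
Then $\sum_\ell\beta_\ell\le K_1c_3\omega\le\omega$.

We claim that $\kappa_t\ge\kappa$ for all $t\le T$. We have $\kappa_0=1$. Assume $\kappa_{t-1}\ge\kappa$, let $\lambda$ be a probability vector on $\{0,\dots,t\}$, and put $X=\sum_r(-1)^r\lambda_rv^r$.

If $\lambda_0\ge2/3$, the triangle inequality gives $\|X\|\ge1/3\ge\kappa$.

Otherwise, define
$$
g_\ell=\sum_{r\in B_\ell,\ r\le t}\lambda_rw_rh^r,\qquad W_\ell=\sum_{r\in B_\ell,\ r\le t}\lambda_rw_r .
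$$
Then $\sum_\ell W_\ell\ge c_2/3$. We apply Lemma 2(b), Lemma 3, Lemma 4(b) and the Cauchy–Schwarz inequality, in that order:
$$
\|X\|^2\ge\sum_\ell\mathcal E_\kappa(g_\ell)\ge\frac{c_1\omega\kappa^2}{4}\sum_\ell\frac{W_\ell^2}{\beta_\ell}\ge\frac{c_1\omega\kappa^2}{4}\cdot\frac{(c_2/3)^2}{K_1c_3\omega}\ge\kappa^2 .
$$
This proves the claim.

For $t,t'$ of opposite parity, Lemmas 3 and 4(a) now give
$$
4\delta(t,t')=\|h^t-h^{t'}\|^2\ge2c_1\omega\kappa=2c_1c_3\omega^2/L.
$$
The theorem follows with $c=\min\{c_3,\ c_1c_3/2\}$. ∎

**Proof of Corollary 1.** Let $c$ be the constant of Theorem 1.

(a) Cover $\{1,\dots,t+1\}$ by singletons. Since $t+1\le2t$, we may take $c_n=c/2$.

(b) The sequence $\Delta_t$ is nonincreasing. Suppose it tends to zero, and choose $t_0$ with $\Delta_{t_0}\le c\omega^2$. For every $T>t_0$, cover $\{1,\dots,T\}$ by the singletons before $t_0$ and the set $\{t_0,\dots,T\}$. Theorem 1 gives $\Delta_t\ge\delta(t,t+1)\ge c\omega^2/t_0$ for all $t$, a contradiction.

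(c) For large $t_0$, the $P$ residue classes of times after $t_0$ have diameters summing to at most $c\omega^2$. Hence $\delta(t,t')\ge c\omega^2/(t_0+P)$ for all positive $t,t'$ of opposite parity. This bounds $\delta(t,t+1)$ from below. Since $\delta(t,t+P)\to0$, it also shows that $P$ is even.

(d) Combine (a) with Proposition 1. ∎

## D Proofs of Theorem 2 and Proposition 2

**Proof of Theorem 2.** Constants in this proof may depend on $m_0$, and $s$ is large. Put $\mu=m_0/2$.

We show by induction that $x_t\ge\mu^ds$ for all $t\ge1$. This holds for $x_1=m_0^ds$. Assume it up to time $t$, so that $m_r\ge\mu$ for $r\le t$. By (4) and (5),
$$
\nu(\mu^2)\,\chi_t\le\mathbb E[h^tv^0]\le2\phi(x_t).
$$
Hence $|Y^t|\le d\chi_t\le K\phi(x_t)$. Also,
$$
0\le s-b_t\le2ds\,\Phi(-x_t)\le2d\mu^{-d}\phi(x_t).
$$
Together these give
$$
|u^t-s-v^t|\le K\phi(x_t)\le1/s. \tag{8}
$$
Thus $|x_{t+1}-s|\le1/s$. This closes the induction and proves the first assertion.

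For $t\ge2$ we now have $\phi(x_t)\le2\omega$. By (8), $h^{t+1}=\operatorname{sgn}(s+v^t)$ unless $|s+v^t|\le K\omega$, an event of probability at most $K\omega^2$. The half-space case of (3) then gives, for $t,t'\ge2$,
$$
\delta(t+1,t'+1)\le\frac\omega\pi\arccos R_{tt'}+K\omega^2\le\omega\sqrt{d\,\delta(t,t')}+K\omega^2 .
$$
The last step uses $\arccos\rho\le\pi\sqrt{(1-\rho)/2}$ and $1-R_{tt'}\le2d\,\delta(t,t')$.

Put $K'=\max\{4d,2K\}$. If $\Delta_t\le K'\omega^2z$ with $z\ge1$, the displayed bound gives $\Delta_{t+1}\le K'\omega^2\sqrt z$. Starting from $\Delta_2\le1$, we obtain
$$
\Delta_t\le K'\omega^2\exp\big(2^{2-t}/\alpha'\big).
$$
For $t\ge2+\log_2(1/\alpha')$, this is at most $eK'\omega^2$. ∎

**Proof of Proposition 2.** Let $\mathcal F_t=\sigma(h^0,v^0,\dots,v^{t-1})$. Write $v^t=\mathbb E[v^t\mid\mathcal F_t]+\sigma_t\iota$, with $\iota$ standard normal. Put $Z=h^{t+1}-\mathbb E[h^{t+1}\mid\mathcal F_t]$ and $V_t=\mathbb EZ^2>0$.

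Since $h^{t+1}$ is a sign, $\mathbb E|Z|=V_t$ and $|Z|\le2$. By (5) and Hölder's inequality,
$$
G_{t+1,t}\,\sigma_t=\mathbb E[\iota Z]\le3^{1/4}\big(\mathbb E|Z|^{4/3}\big)^{3/4}\le2V_t^{3/4}.
$$
The states $h^0,\dots,h^t$ are $\mathcal F_t$-measurable. Hence $4\delta(t,t+1)\ge V_t$, and Lemma 2(b) gives $\sigma_{t+1}\ge c_2\sqrt{V_t}$. It follows that
$$
V_{t+1}\ge\big(c_2G_{t+2,t+1}/2\big)^{4/3}\,V_t^{2/3}.
$$
Iterating gives $\liminf_tV_t\ge(c_2g/2)^4$. ∎

## E Proof of Proposition 1

We compare polynomial iterations with their Gaussian counterparts and then approximate the sign function. This strategy comes from the universality theory of message passing (Bayati et al., 2015; Wang et al., 2024).

Multiplying coordinate $i$ by $\xi_i^1$, we may assume $\boldsymbol\xi^1=\mathbf 1$. Write $\langle\boldsymbol x\rangle=N^{-1}\sum_ix_i$ and $\|\boldsymbol x\|_N^2=N^{-1}\sum_ix_i^2$. Define
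$$
J_S=\frac1{\sqrt{M-1}}\sum_{\mu\ge2}\prod_{i\in S}\xi_i^\mu,\qquad
W_k(\boldsymbol x)_i=\sqrt{\frac{\nu_k}{k!\,N^k}}\sum_{j_1,\dots,j_k}J_{\{i,j_1,\dots,j_k\}}\,x_{j_1}\cdots x_{j_k},
$$
where $i,j_1,\dots,j_k$ are distinct. Put $W=\sum_{k=0}^dW_k$.

Expand the power in (1) and use $(\xi_j^\mu h_j)^2=1$. A given set of $k$ indices is the set of indices of odd multiplicity in
$$
(1+o(1))\binom dkk!\,(d-k-1)!!\,N^{(d-k)/2}
$$
terms if $d-k$ is even, and in none otherwise. So $s$ times the argument of the sign in (1) equals
$$
s\langle\boldsymbol h^t\rangle^d+O(1/N)+\sum_k(1+o(1))\,W_k(\boldsymbol h^t)_i, \tag{9}
$$
where the $o(1)$ coefficients are deterministic.

**Step 1: a Lipschitz bound.** Constants may now depend on $\alpha$. For $k\le d$ and Euclidean unit vectors $\boldsymbol a^0,\dots,\boldsymbol a^k$, write
$$
\sum_{i_0,\dots,i_k\text{ distinct}}J_{\{i_0,\dots,i_k\}}\,a^0_{i_0}\cdots a^k_{i_k}=\frac1{\sqrt{M-1}}\sum_{\mu\ge2}X_\mu. \tag{10}
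$$
The $X_\mu$ are i.i.d. centered polynomials of degree at most $n$ in independent signs, with variance at most $n!$. Hypercontractivity gives $\|X_\mu\|_{L^q}\le Kq^{n/2}$.

Latała (1997, Corollary 2), together with symmetrization, gives for $p\ge2$
$$
\Big\|\sum_\mu X_\mu\Big\|_{L^p}\le K\sup_{2\le q\le p}\frac pq\Big(\frac Mp\Big)^{1/q}\|X_2\|_{L^q}.
$$
At $p=N$, the right side is at most $KN\sup_{2\le q\le N}(N^{1/q}\sqrt q)^{n-2}\le KN^{n/2}\le K\sqrt{MN}$.

Markov's inequality and a net of size $e^{O(N)}$ now show that, with probability tending to one, (10) is at most $K\sqrt N$ for all unit vectors. On this event, each $W_k$ is bounded and Lipschitz on $\|\cdot\|_N$-bounded sets, uniformly in $N$. The same net argument gives this for Gaussian tensors.

**Step 2: universality for polynomials.** Call a vector *polynomial* if it is built from $\mathbf 1$ and $\boldsymbol\eta$ by a fixed finite sequence of linear combinations, entrywise products and applications of $W$.

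For such a vector, $\langle\boldsymbol x\rangle^q$ is a linear combination of sums of the form
$$
N^{-q}\sum_{\text{labelings}}\ \prod_eN^{-(|e|-1)/2}J_e\times(\text{a product of }\eta_i\text{'s}).
$$
Here $e$ runs over the hyperedges of a fixed forest of $q$ hypertrees. The vertices receive labels in $\{1,\dots,N\}$, distinct within each hyperedge.

Expand $\mathbb E\prod_eJ_e$ in cumulants, over partitions of the hyperedges into blocks $B$. The cumulant of a block is $O(M^{1-|B|/2})$. It vanishes unless every label occurs an even number of times in the block. So a contributing block has $|B|\ge2$ and carries $\ell_B\le\frac12\sum_{e\in B}|e|$ distinct labels.

The forest has $q$ components, so the total number of distinct labels is at most $q+\sum_B(\ell_B-1)$. Adding the exponents, a partition contributes
$$
O\Big(N^{-(d-1)\sum_B(|B|/2-1)}\Big).
$$
Since $d\ge2$, only pairings survive. The $J_S$ are orthonormal. Therefore $\mathbb E\langle\boldsymbol x\rangle^q$ is bounded, and it changes by $o(1)$ when the $J_S$ are replaced by independent standard normals.

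We may also complete these normals to symmetric Gaussian tensors by including entries with repeated indices. A pair of hyperedges with a repeated label has $\ell_B\le|e|-1$, which costs a factor $1/N$. So this completion also changes the moments by $o(1)$.

**Step 3: state evolution.** Given polynomials $f_t$, with $f_0=\eta$, define
$$
\boldsymbol x^t=f_t(\boldsymbol\eta,\boldsymbol z^0,\dots,\boldsymbol z^{t-1}),\qquad
\boldsymbol z^t=W(\boldsymbol x^t)-\sum_{r<t}\nu'(\hat C_{tr})\hat G_{tr}\,\boldsymbol x^r .
$$
Here $\hat C_{tr}=\mathbb E[f_tf_r]$ and $\hat G_{tr}=\mathbb E[\partial f_t/\partial z^r]$. These expectations are evaluated at $(\eta,\hat v)$, where $\hat v$ is centered Gaussian with covariance $\nu(\hat C)$, independent of $\eta$. We claim that for every polynomial $\psi$,
$$
\langle\psi(\boldsymbol\eta,\boldsymbol z^0,\dots,\boldsymbol z^t)\rangle\to\mathbb E\,\psi(\eta,\hat v^0,\dots,\hat v^t)\quad\text{in probability.} \tag{11}
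$$

For symmetric Gaussian tensors, El Alaoui et al. (2021, Proposition 3.1) prove this limit under the following conditions. The map $W$ has no constant term. The $f_t$ are Lipschitz functions of the earlier iterates and of an i.i.d. scalar initialization with finite variance. The test function is pseudo-Lipschitz.

To reduce to that case, clip the variables $J_{\{i\}}$ and the arguments $z^r$ of each $f_t$ at level $\Lambda$. Use $\operatorname{clip}(J_{\{i\}})+3\Lambda\eta_i$ as the initialization. Both of its summands are Lipschitz functions of it, so the clipped constant term $W_0$ can be moved into the $f_t$.

As $\Lambda\to\infty$, the coefficients of the clipped iteration converge to $\hat C$ and $\hat G$ by dominated convergence. The clipped $\boldsymbol x^t$ have empirical fourth moments bounded uniformly in $\Lambda$, by the cited result. The unclipped ones have bounded moments by Step 2.

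Since $f_t$ is uniformly continuous on compact sets, closeness of the earlier $\boldsymbol z^r$ in $\|\cdot\|_N$ therefore implies closeness of $\boldsymbol x^t$. Step 1 then gives closeness of $\boldsymbol z^t$. By induction, the two iterations agree as $N\to\infty$ and then $\Lambda\to\infty$.

With the moment bounds of Step 2, this proves (11) for Gaussian tensors, including convergence of the first two moments of its left side. Step 2 transfers these two moments to the original $J_S$, which proves (11).

**Step 4: the sign dynamics.** Fix $\varepsilon>0$. The law of $(\hat v^0,\dots,\hat v^{t-1})$ is determined by $f_0,\dots,f_{t-1}$. We can therefore choose the polynomials successively so that
$$
\|f_t(\eta,\hat v)-H_t(\eta,b+\hat v)\|\le\varepsilon.
$$

As $\varepsilon\to0$, induction gives $\hat C\to C$ and $\hat G\to G$. Indeed, $R$ is nonsingular, so convergence of the covariance gives convergence of the law of $(\hat v^0,\dots,\hat v^{t-1})$ in total variation. This yields $\hat C_{tr}\to C_{tr}$ and $\mathbb E[f_t\hat v^r]\to\mathbb E[h^tv^r]$. Inverting the covariance in the integration by parts formula gives $\hat G_{tr}\to G_{tr}$.

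Finally, we show that $\|\boldsymbol h^t-\boldsymbol x^t\|_N\to0$ in probability as $N\to\infty$ and then $\varepsilon\to0$. This is exact at $t=0$. Assume it at time $t$.

By Step 1, the field (9) is close in $\|\cdot\|_N$ to
$$
b_t\mathbf 1+W(\boldsymbol x^t)=b_t\mathbf 1+\boldsymbol z^t+\sum_{r<t}\nu'(\hat C_{tr})\hat G_{tr}\,\boldsymbol x^r .
$$
By (11), the joint empirical law of this vector and $\boldsymbol x^{t+1}$ converges, with second moments, to the law of $(u^t,\operatorname{sgn}u^t)$. The variable $u^t$ has no atom at zero. Hence the sign of (9), which is $\boldsymbol h^{t+1}$, is close to $\boldsymbol x^{t+1}$ in $\|\cdot\|_N$.

This completes the induction. The overlaps and correlations of the $\boldsymbol h^t$ therefore have the same limits as those of the $\boldsymbol x^t$, namely $m_t$ and $C_{tr}$. ∎
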